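\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\one}{\mathbf 1}
\newcommand{\bl}{\boldsymbol\ell}
\newcommand{\bx}{\boldsymbol\xi}
\newcommand{\bT}{\mathbf T}
\newcommand{\hT}{\hat{\mathbf T}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf Exact tail asymptotics for fluid models driven by a quasi-birth-and-death process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the exact tail asymptotics of a stable fluid queue driven by a quasi-birth-and-death process with finitely many phases. The driving process is positive recurrent, and irreducible both with and without its boundary. The net input rates may have any signs, but outside a finite set they depend only on the phase. Unless the buffer is always empty, its stationary tail is asymptotic to a positive multiple of $x^{s}e^{-\alpha x}$ with $s\in\{-\frac32,-\frac12,0,1\}$. We give a criterion for each exponent and show that all four occur. For the $M/M/c$ queue, this proves the conjecture of Li, Liu and Zhao that the assumption in their theorem is redundant, and we find the constants and the threshold between the types explicitly.
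\end{abstract}

\section{Introduction}

A Markov-modulated fluid queue is a buffer whose content $X(t)$ moves at a rate selected by a continuous-time Markov chain $Z(t)$:
\[
 \frac{dX(t)}{dt}=\begin{cases} r_{Z(t)}, & X(t)>0,\\ \max\{r_{Z(t)},0\}, & X(t)=0.\end{cases}
\]
Such queues are classical models of packet traffic \cite{AMS}. If $Z$ has finitely many states, the stationary tail of $X$ is asymptotically exponential. If $Z$ is itself a queue with an infinite waiting room, polynomial factors can appear.

Virtamo and Norros, in \cite{VN}, and Adan and Resing, in \cite{AR}, solved the model driven by an $M/M/1$ queue. Van Doorn and Scheinhardt, in \cite{DS}, obtained integral representations for birth-death backgrounds by means of orthogonal polynomials. The work closest to ours is that of Li, Liu and Zhao \cite{LLZ}. They took $Z$ to be an $M/M/c$ queue, with one positive rate when all servers are busy, and found three types of tail, with prefactors $x^{k-1}$, $x^{-1/2}$ and $x^{-3/2}$. Here $k$ is the undetermined multiplicity of a zero of a certain function. Their Theorems 5.1 and 5.2 rest on their Assumption 4.1, which requires that this zero be unique and not be cancelled by an expression in the unknown boundary probabilities. They verified the assumption for $c=1,2$ and conjectured that it always holds. (We refer throughout to the arXiv version of July 2018.)

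Related results are known for two-dimensional reflected processes. The prefactors $1$, $x^{-1/2}$, $x^{-3/2}$ and $x$ occur for reflected Brownian motion \cite{DM} and for random walks in the quarter plane; see the survey \cite{Zh}. Ozawa and Kobayashi, in \cite{OK}, treated Markov-modulated walks through the branch point of a parameter-dependent $G$-matrix, and Ozawa, in \cite{Oz}, removed an assumption of distinct eigenvalues from the analysis of that matrix. Their theorems concern lattice processes, but Section~\ref{s3} follows their idea. We know of no corresponding classification for a fluid queue with an infinite background that is not a birth-death process.

In this paper $Z$ is a quasi-birth-and-death (QBD) process with finitely many phases, subject to the irreducibility and stability conditions (C1) and (C2) below. Our contributions are the following.
\begin{enumerate}
\item A complete classification (Theorems~\ref{joint} and~\ref{marginal}). We find the exact asymptotics of the joint and marginal tails and densities, with error terms and strictly positive constants. There is no assumption on zeros, no reversibility, and no restriction on the signs of the rates. Stable $MAP/PH/c$ backgrounds are included.
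\item The range of validity of the three types. They remain the only ones if the rates outside a finite set are nonnegative and not all zero (Corollary~\ref{three}). With mixed signs a fourth type $xe^{-\alpha x}$ appears, and the marginal tail can be heavier than every joint tail (Section~\ref{s62}).
\item A proof of the conjecture of \cite{LLZ} for every $c$ (Theorem~\ref{mmc} and Corollary~\ref{conj}). We show that $k=1$, eliminate the boundary probabilities from the constants, and show that one threshold for the positive rate decides the type. This also corrects two statements of \cite{LLZ}.
\end{enumerate}

Section~\ref{s2} describes the model and writes the stationary transforms as sums over paths. Section~\ref{s3} studies the matrix kernel and its branch point. Section~\ref{s4} continues the transforms analytically and expands them at their dominant singularities. The tail asymptotics follow in Section~\ref{s5}, with the help of an inversion lemma from Appendix~\ref{app}. Section~\ref{s6} treats two special cases, and Section~\ref{s7} concludes.

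\section{Model description and fundamental equation}\label{s2}

Let $\mathbb E_0$ and $S$ be finite sets. The chain $Z$ has state space $\mathbb E=\mathbb E_0\cup(\{1,2,\dots\}\times S)$ and generator
\[
 Q=(q_{ij})=\begin{pmatrix} B_0&B_{01}&&\\ B_{10}&A_0&A_1&\\ &A_{-1}&A_0&A_1\\ &&\ddots&\ddots\end{pmatrix},\qquad q_i=-q_{ii}.
\]
The state $(n,k)$ has \emph{level} $n$ and \emph{phase} $k$, and $\mathbb E_0$ is level $0$. The net input rates are real numbers with $r_{(n,k)}=r_k$ for $n\ge1$. Put $D_0=\diag(r_i:i\in\mathbb E_0)$ and $D=\diag(r_k:k\in S)$. The \emph{free process} is the chain on $\mathbb Z\times S$ that uses $A_{-1},A_0,A_1$ at every level. We assume:
\begin{itemize}
\item[(C1)] $Z$ is irreducible and positive recurrent, with stationary distribution $\xi$, and the free process is irreducible.
\item[(C2)] $\bar r=\sum_i\xi_ir_i<0$, and $r_i>0$ for some $i$.
\end{itemize}
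Condition (C2) says that the buffer is stable and not always empty. Finitely many exceptional levels can be absorbed into $\mathbb E_0$. A stable $MAP/PH/c$ queue with irreducible representations satisfies (C1). Indeed, its free process can move up by arrivals, and from $(n,k)$ to $(n-1,k)$ by one service cycle of one server.

Let $(X,Z)$ have the stationary law. For $x\in\mathbb R$ put
\[
 T_j(x)=P\{X>x,Z=j\},\qquad T(x)=P\{X>x\},
\]
and let $\ell_j=r_j^-P\{X=0,Z=j\}$, where $r^-=\max\{-r,0\}$. Bold symbols such as $\bx_n$, $\bl_n$ and $\bT_n$ are the row vectors belonging to level $n$. Inequalities between vectors or matrices are entrywise. The standard stationary equations (see, e.g., \cite{DS}) read
\begin{equation}\label{ode}
 r_jT_j'(x)=\sum_iT_i(x)q_{ij}\quad(x>0),\qquad r_jT_j(0)=r_j\xi_j+\ell_j,
\end{equation}
where $r_jT_j'$ means $0$ if $r_j=0$. For $\Re\alpha>0$ define, where they converge,
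\[
 \hat T_j(\alpha)=\int_{-\infty}^\infty e^{\alpha x}T_j(x)\,dx=\frac1\alpha E[e^{\alpha X};Z=j],\qquad \hat T(\alpha)=\sum_j\hat T_j(\alpha).
\]
A \emph{path} is a sequence $\gamma=(i_0,\dots,i_n)$, $n\ge0$, in which consecutive states differ. Its weight is
\[
 \omega_\alpha(\gamma)=\prod_{m=0}^{n-1}q_{i_mi_{m+1}}\Big/\prod_{m=0}^n(q_{i_m}-\alpha r_{i_m}).
\]
Our fundamental equation is a form of the formula of Bene\v s \cite{Be}. Its terms are nonnegative for real $\alpha$, and this is what will exclude cancellation.

\begin{theorem}\label{benes}
Let $a>0$ satisfy $q_i>ar_i$ for all $i$. Then, for $\alpha=a$,
\begin{equation}\label{fund}
 \hat T_j(\alpha)=\sum_{\gamma\text{ ending in }j}\ell_{i_0}\,\omega_\alpha(\gamma).
\end{equation}
If the sum is finite, \eqref{fund} holds on the whole line $\Re\alpha=a$.
\end{theorem}

\begin{proof}
Take $Z(t)$ stationary on $\mathbb R$, and let $Y(t)=\int_0^tr_{Z(s)}ds$. By (C2), $Y(t)\to+\infty$ as $t\to-\infty$. The stationary content is $X(t)=Y(t)+L(t)$, where $L(t)=-\inf_{s\le t}Y(s)$. We have $L(-\infty)=-\infty$, $L(0)=X(0)$ and $dL(t)=r^-_{Z(t)}1\{X(t)=0\}dt$. Hence
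\[
 e^{\alpha X(0)}=\alpha\int_{-\infty}^0e^{\alpha L(t)}dL(t)=\alpha\int_{-\infty}^0e^{-\alpha Y(t)}r^-_{Z(t)}1\{X(t)=0\}\,dt.
\]
Since $X(t)$ depends only on the past of $Z$, the Markov property gives
\[
 \hat T_j(\alpha)=\sum_i\ell_i\int_0^\infty E_i[e^{\alpha Y(s)};Z(s)=j]\,ds.
\]
Splitting according to the states visited and integrating over the holding times gives \eqref{fund}. The interchanges are justified by Tonelli's theorem for $\alpha=a$, and then by Fubini's theorem for $\Re\alpha=a$.
\end{proof}

Removing the last step of each path in \eqref{fund} gives
\begin{equation}\label{last}
 (q_j-\alpha r_j)\hat T_j(\alpha)=\ell_j+\sum_{i\ne j}\hat T_i(\alpha)q_{ij}.
\end{equation}

\section{Matrix kernel and branch point}\label{s3}

The kernel of the model is
\[
 K(z,\alpha)=zA_1+A_0+\alpha D+z^{-1}A_{-1}.
\]
For real $\theta,\alpha$, let $\chi(\theta,\alpha)$ be the Perron eigenvalue of $K(e^\theta,\alpha)$, that is, its eigenvalue of largest real part. It is simple, and therefore analytic.

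We use a form of Kingman's convexity theorem \cite{Ki}. The Perron eigenvalue of an irreducible matrix $M$ with nonnegative off-diagonal entries equals $\inf_y\max_i\sum_jM_{ij}e^{y_j-y_i}$. It is therefore convex in any parameters in which the diagonal entries are convex and the nonzero off-diagonal entries are log-convex. In particular, $\chi$ is convex. Also $\chi(0,0)=0$, and $\chi_\theta(0,0)<0$ by the mean drift criterion for positive recurrence \cite{LR}. Put
\[
 \alpha_1=\sup\{\alpha\ge0:\min_\theta\chi(\theta,\alpha)<0\}\in(0,\infty].
\]
If $D\le0$, then $\chi$ is nonincreasing in $\alpha$ and $\alpha_1=\infty$; in that case $[0,\alpha_1]$ means $[0,\infty)$. Otherwise $\alpha_1<\infty$, because $\chi\ge\alpha r_k-q_k$ for each $k\in S$.

\begin{lemma}\label{roots}
(i) For $0\le\alpha<\alpha_1$, the equation $\chi(\log z,\alpha)=0$ has exactly two positive roots $Z_0(\alpha)<Z_1(\alpha)$. They are analytic, $\log Z_0$ and $-\log Z_1$ are convex, and $Z_0(0)=1$. We write $\tilde z=Z_1(0)$.

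(ii) If $\alpha_1<\infty$, the roots meet at $\alpha_1$ in a point $\hat z$, and $\chi_\alpha(\log\hat z,\alpha_1)>0$. They are analytic functions of $w=\sqrt{\alpha_1-\alpha}$ at $w=0$, and for some $\sigma>0$,
\[
 \log(Z_0/\hat z)=-\sigma w+O(w^2),\qquad\log(Z_1/\hat z)=\sigma w+O(w^2).
\]

(iii) For $\alpha\in[0,\alpha_1]$ and $i=0,1$, the only zero of $\det K(\cdot,\alpha)$ on $|z|=Z_i(\alpha)$ is $Z_i(\alpha)$. It is simple if $\alpha<\alpha_1$, and double if $\alpha=\alpha_1$.
\end{lemma}

\begin{proof}
Suppose that $\chi(\theta,\alpha)=0$, and let $u>0$ satisfy $K(e^\theta,\alpha)u=0$. Multiply the rate of each transition $(n,k)\to(n+d,l)$ of the free process by $e^{\theta d}u_l/u_k$. This gives an irreducible \emph{twisted chain}. Its total jump rate in phase $k$ is $q_k-\alpha r_k$, which is therefore positive.

The asymptotic variance of its level is $\chi_{\theta\theta}$. This variance is a sum over transitions of positive multiples of $(d+y_l-y_k)^2$, where $y$ solves the Poisson equation for the drift. The squares cannot all vanish along a path from $(0,k)$ to $(1,k)$. Thus $\chi_{\theta\theta}>0$ at every zero of $\chi$.

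There are loops of phases with displacements of both signs, so $\chi\to\infty$ as $\theta\to\pm\infty$. Convexity and the implicit function theorem now give (i). If $\alpha_1<\infty$, then $\chi(\cdot,\alpha_1)$ has minimum $0$, attained at a single point $\log\hat z$. There $\chi_\alpha>0$, since otherwise the tangent plane would give $\chi(\cdot,0)\ge0$. Near this point the curve $\chi=0$ is
\[
 \alpha_1-\alpha=\frac{\chi_{\theta\theta}}{2\chi_\alpha}(\theta-\log\hat z)^2+\cdots,
\]
which proves (ii).

If $K(z,\alpha)y=0$ with $|z|=e^\theta$ and $y\ne0$, then $(n,k)\mapsto(z/|z|)^ny_k/u_k$ is harmonic for the twisted chain and attains its maximum modulus. It is therefore constant, so $z=|z|$. Near that point, $\det K$ is $\chi$ times a nonvanishing factor. This proves (iii).
\end{proof}

Let $N(\alpha)_{kl}$ be the total weight of the paths from $(1,k)$ to $(1,l)$ that avoid level $0$, and put
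\[
 G=NA_{-1},\qquad R=A_1N.
\]
At $\alpha=0$ these are the usual matrices of QBD theory \cite{LR}. Let $u>0$ be a right null vector of $K(Z_0(\alpha),\alpha)$, and $v>0$ a left null vector of $K(Z_1(\alpha),\alpha)$, both chosen continuous in $\alpha$.

\begin{lemma}\label{N}
(i) On $[0,\alpha_1]$, $N$ is finite, continuous and invertible. The numbers $Z_0$ and $1/Z_1$ are simple, strictly dominant eigenvalues of $G$ and $R$, respectively. There are a row vector $g\ge0$ and a column vector $h\ge0$ such that
\[
 Gu=Z_0u,\quad gG=Z_0g,\quad vR=v/Z_1,\quad Rh=h/Z_1,\quad gu=vh=1.
\]

(ii) On $[0,\alpha_1)$, $N$ is analytic and
\begin{equation}\label{der}
 N'(\alpha)=\sum_{n\ge0}NR^nDG^nN.
\end{equation}

(iii) If $\alpha_1<\infty$, then $N$ is analytic in $w=\sqrt{\alpha_1-\alpha}$ at $w=0$, and $N=N(\alpha_1)-wN_1+O(w^2)$. Here $N_1$ is a positive multiple of $NhgN$, evaluated at $\alpha_1$.
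\end{lemma}

\begin{proof}
(i) Use the twisted chain for $e^\theta=Z_0$, started at $(1,k)$. Its expected time in $(1,l)$ before reaching level $0$ is $N_{kl}u_l/u_k$, and this is finite by irreducibility. The probability that it enters level $0$ in phase $l$ is $G_{kl}u_l/(Z_0u_k)$, so $Gu\le Z_0u$. The same argument, with $A_1^\top,A_0^\top,A_{-1}^\top$ in place of $A_{-1},A_0,A_1$, gives $vR\le v/Z_1$. Hence the spectral radii of $G$ and $R$ are at most $Z_0$ and $1/Z_1$.

Each path weight is log-convex in $\alpha$. So the nonzero entries of $N$ are log-convex, and $N$ is continuous by dominated convergence. Splitting a path at its last but one visit to level $1$ gives $-N(A_0+\alpha D+A_1NA_{-1})=I$. Consequently
\begin{equation}\label{fact}
 -K(z,\alpha)=(I-zR)N^{-1}(I-z^{-1}G).
\end{equation}
For $\alpha<\alpha_1$, the matrices $I-Z_0R$ and $I-G/Z_1$ are invertible, so \eqref{fact} gives $Gu=Z_0u$ and $vR=v/Z_1$. These identities extend to $\alpha_1$ by continuity. Taking determinants in \eqref{fact} and using Lemma~\ref{roots}(iii) gives simplicity and strict dominance. At $\alpha_1$, each outer factor accounts for one order of the double zero. The Perron--Frobenius theorem supplies $g$ and $h$.

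(ii) Put $\Phi(\alpha,M)=M^{-1}+A_0+\alpha D+A_1MA_{-1}$, so that $\Phi(\alpha,N(\alpha))=0$. The derivative of $\Phi$ at $(\alpha,N)$ in the direction $(\dot\alpha,NEN)$ is
\begin{equation}\label{lin}
 \dot\alpha D-(E-REG).
\end{equation}
The eigenvalues of $E\mapsto REG$ are the products of those of $R$ and $G$. For $\alpha<\alpha_1$ its spectral radius is $Z_0/Z_1<1$, and the implicit function theorem gives (ii).

(iii) At $\alpha_1$, the map $E\mapsto REG$ has the simple eigenvalue $1$. The range of $E\mapsto E-REG$ is thus the hyperplane $\{E:vEu=0\}$. Since $vDu=\chi_\alpha\,vu>0$, the map \eqref{lin} is onto, and $\dot\alpha=0$ on its kernel. Near $(\alpha_1,N(\alpha_1))$, the zero set of $\Phi$ is therefore an analytic curve $(\alpha(s),M(s))$ with $\alpha'(0)=0$ and $M'(0)\ne0$.

This curve contains $(\alpha,N(\alpha))$ for $\alpha$ slightly below $\alpha_1$, so $\alpha(s)$ is not constant. We may choose the parameter so that $\alpha_1-\alpha=s^m$ for an integer $m\ge2$. Then $\|N'(\alpha)\|$ has exact order $(\alpha_1-\alpha)^{1/m-1}$ as $\alpha\uparrow\alpha_1$.

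On the other hand, by (i) there is $\eta<1$ such that, uniformly near $\alpha_1$,
\[
 R^n=Z_1^{-n}(hv+O(\eta^n)),\qquad G^n=Z_0^n(ug+O(\eta^n)).
\]
By \eqref{der} and Lemma~\ref{roots}(ii),
\[
 N'(\alpha)=\frac{vDu}{1-Z_0/Z_1}\,NhgN+O(1),\qquad wN'(\alpha)\to\frac{vDu}{2\sigma}\,NhgN\ne0.
\]
Hence $m=2$, and (iii) follows.
\end{proof}

Every state of level $1$ can be reached from level $0$ and leads to level $0$. Therefore
\begin{equation}\label{pos}
 \one^\top B_{01}N>0,\qquad NB_{10}\one>0.
\end{equation}
The matrix-geometric formula \cite{LR} and Lemma~\ref{N}(i) give
\begin{equation}\label{xi}
 \bx_n=\bx_0B_{01}N(0)R(0)^{n-1},\qquad \bx_n\one\asymp\tilde z^{-n},\qquad \bl_n=O(\tilde z^{-n}).
\end{equation}
Now set
\[
 B(\alpha)=B_0+\alpha D_0+B_{01}N(\alpha)B_{10}.
\]
This matrix is irreducible because $Z$ is. Let $\beta(\alpha)$ be its Perron eigenvalue. Apart from $\alpha_1$, the singularities that matter will be the zeros of
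\[
 f_1=\beta,\qquad f_2=\log(Z_0/\tilde z),\qquad f_3=-\log Z_1.
\]

\begin{lemma}\label{zeros}
(i) Each $f_i$ has at most one zero $a_i$ in $(0,\alpha_1]$; put $a_i=\infty$ if there is none. On this interval $f_i(\alpha)<0$ for $\alpha<a_i$, and $f_i(\alpha)>0$ for $\alpha>a_i$. If $a_i<\alpha_1$, then $f_i'(a_i)>0$.

(ii) If $\alpha_1<\infty$, then $f_i=f_i(\alpha_1)-\sigma_iw+O(w^2)$ with $\sigma_i>0$. Moreover, $a_2<\infty$ if and only if $\hat z\ge\tilde z$, and $a_3<\infty$ if and only if $\hat z\le1$.

(iii) If $\alpha_1=\infty$, then $a_1<\infty$ and $a_2=a_3=\infty$.
\end{lemma}

\begin{proof}
All three functions are convex; for $\beta$ this follows from the log-convexity of the entries of $N$. We have $f_2(0)=f_3(0)=-\log\tilde z<0$. The matrix $B(0)$ generates $Z$ censored to level $0$, so $\beta(0)=0$, with null vectors $\bx_0$ and $\one$. At $\alpha=0$ we have $NB_{10}\one=G\one=\one$. Thus \eqref{der} and \eqref{xi} give
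\begin{equation}\label{drift}
 \beta'(0)\,\bx_0\one=\bx_0B'(0)\one=\bx_0D_0\one+\sum_{n\ge1}\bx_nD\one=\bar r.
\end{equation}
By (C2), each $f_i$ is negative just to the right of $0$, and convexity gives (i).

The expansions of $f_2$ and $f_3$ are in Lemma~\ref{roots}(ii). By \eqref{pos}, the nonnegative matrix $B_{01}N_1B_{10}$ is nonzero. Since $B(\alpha_1)$ has positive Perron vectors, first-order perturbation of $\beta$ gives $\sigma_1>0$. The rest of (ii) follows from the signs of $f_2(\alpha_1)$ and $f_3(\alpha_1)$.

In (iii), $\chi$ is nonincreasing in $\alpha$, so $Z_0\le1$ and $Z_1\ge\tilde z$. Some $i\in\mathbb E_0$ has $r_i>0$, so $\beta(\alpha)\ge\alpha r_i-q_i\to\infty$.
\end{proof}

\section{Asymptotic analysis of $\hat T_j(\alpha)$ and $\hat T(\alpha)$}\label{s4}

Define
\begin{equation}\label{rates}
\begin{aligned}
 \alpha^*&=\min\{\alpha_1,a_1,a_2\},& m^*&=\#\{i\in\{1,2\}:a_i=\alpha^*\},\\
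 \alpha^\sharp&=\min\{\alpha_1,a_1,a_2,a_3\},\quad& m^\sharp&=\#\{i\in\{1,2,3\}:a_i=\alpha^\sharp\}.
\end{aligned}
\end{equation}
These quantities depend only on the finite matrices that define the model. By Lemma~\ref{zeros}, $0<\alpha^\sharp\le\alpha^*<\infty$. Also $m^*,m^\sharp\le2$, because $a_2$ and $a_3$ cannot both be finite.

For $0\le\alpha\le\alpha^*$ we have $q_i>\alpha r_i$ for every state $i$. Above level $0$ this was shown in the proof of Lemma~\ref{roots}. At level $0$ it follows from row $i$ of $By=\beta y$, where $y>0$ and $\beta\le0$.

We first prove convergence up to $\alpha^*$ and $\alpha^\sharp$, then continue the transforms past these abscissae, and finally find their singular parts.

\begin{lemma}\label{dec}
For $0<\alpha<\alpha^*$, the vectors $U_n=\sum_{d\ge0}\bl_{n+d}G^d$, $n\ge1$, and $\hT_n$, $n\ge0$, are finite, and
\begin{align}
 \hT_0&=(\bl_0+U_1NB_{10})(-B)^{-1},\label{t0}\\
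 \hT_n&=\hT_0B_{01}NR^{n-1}+\sum_{m=1}^nU_mNR^{n-m},\qquad n\ge1.\label{tn}
\end{align}
For $0<\alpha<\alpha^\sharp$, with $U=\sum_{n\ge1}U_n$,
\begin{equation}\label{tm}
 \hat T=\hT_0\one+(\hT_0B_{01}+U)N(I-R)^{-1}\one<\infty.
\end{equation}
\end{lemma}

\begin{proof}
Since $Z_0<\tilde z$, \eqref{xi} gives $U_n=O(\tilde z^{-n})$. Since $\beta<0$, the paths from level $0$ to level $0$ have total weight $(-B)^{-1}$, by the Neumann series. In \eqref{fund}, split each path that visits level $0$ at its first and last visits there. This gives \eqref{t0} and the first term of \eqref{tn}. Split every other path at its first and last visits to its lowest level $m$. Those from level $m+d$ to level $n$ have total weight $G^dNR^{n-m}$, which gives the second term. If $\alpha<\alpha^\sharp$, then $Z_1>1$, and summing over $n$ gives \eqref{tm}.
\end{proof}

\begin{lemma}\label{cont}
Let $(F,a)$ be $(\hat T_j,\alpha^*)$ or $(\hat T,\alpha^\sharp)$. There is a closed disc $\mathbb D$ with leftmost point $a$ such that $F$ extends analytically to $\{\Re\alpha>0\}\setminus\mathbb D$. There $F(\alpha)=O(1/|\alpha|)$ as $|\alpha|\to\infty$.
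\end{lemma}

\begin{proof}
For $r_i\ne0$ consider the disc $\{\alpha:|q_i-\alpha r_i|\le q_i-ar_i\}$. There are finitely many distinct such discs. The point $a$ is the leftmost point of those with $r_i>0$, and the rightmost point of those with $r_i<0$. Let $\mathbb D$ be the largest disc of the first kind.

Given a closed set that misses all the discs, we can choose $a'\in(0,a)$ so that on this set
\[
 |q_i-\alpha r_i|\ge q_i-a'r_i\qquad\text{for all }i\in\mathbb E.
\]
For $r_i=0$ this is trivial. The path series for $F(\alpha)$ is then dominated term by term by the convergent series for $F(a')$. So it is analytic outside the discs. It is $O(1/|\alpha|)$, because every contributing path starts in a state with $r_{i_0}<0$.

On the strip $0<\Re\alpha<a$, the same series equals the analytic function $F$, by Theorem~\ref{benes}. The strip and the exterior of the discs together cover $\{\Re\alpha>0\}\setminus\mathbb D$.
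\end{proof}

If $a_2<\infty$, the bound on $\bl_n$ in \eqref{xi} is not enough, and we need its exact decay.

\begin{lemma}\label{bd}
If $a_2<\infty$, then $\bl_n=\tilde z^{-n}(\bl_\infty+O(\eta^n))$ for some $\eta<1$ and some nonzero $\bl_\infty\ge0$.
\end{lemma}

\begin{proof}
Fix $a\in(0,\alpha^*)$, so that $Z_0(a)<\tilde z$. The function $\log Z_1$ is concave, $Z_1(0)=\tilde z$, and $Z_1>\hat z\ge\tilde z$ just below $\alpha_1$. Hence $Z_1(a)>\tilde z$. The annulus
\[
 \mathcal A=\{z:\max(1,Z_0(a))<|z|<Z_1(a)\}
\]
therefore contains the circle $|z|=\tilde z$.

Let $(\Lambda,J)$ be the free process started at $(0,k)$, let $Y$ be its net input, and put $\tau=\inf\{t:x+Y(t)<0\}$ for $x\ge0$. Define
\[
 \Psi_{kl}(z,x)=E[z^{\Lambda(\tau)};\ \tau<\infty,\ J(\tau)=l].
\]
Whenever $\chi(\log|z|,\alpha)\le0$, the process $|z|^{\Lambda}e^{\alpha Y}y_J$ is a supermartingale, where $y$ is the right Perron vector of $K(|z|,\alpha)$. Optional stopping gives $\Psi(z,x)=O(e^{\alpha x})$. Taking $\alpha=a$, we see that $\Psi$ is analytic in $z\in\mathcal A$ and is $O(e^{ax})$ locally uniformly there. Taking $\alpha=0$, we see that it is bounded in $x$ if $1<|z|<\tilde z$. Conditioning on the first jump gives the backward equation
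\[
 \partial_x(D\Psi)+K(z,0)\Psi=0.
\]
If $r_k<0$, row $k$ of $\Psi(z,0)$ is the $k$th unit vector.

For $z\in\mathcal A$ with $|z|<\tilde z$, put $\bT(z,x)=\sum_{n\ge1}z^n\bT_n(x)$, and define $\bx(z)$ and $\bl(z)$ in the same way. By \eqref{ode} and \eqref{xi},
\[
 \partial_x(\bT D)=\bT K(z,0)+\mathbf b,\qquad \mathbf b(z,x)=z\bT_0(x)B_{01}-\bT_1(x)A_{-1}.
\]
Also $\bT(z,0)D=\bx(z)D+\bl(z)$, and $\bT(z,x)\to0$ as $x\to\infty$. The two differential equations give $\partial_x(\bT D\Psi)=\mathbf b\Psi$. Since $\bl(z)$ is supported on the phases with $r_k<0$, integration yields
\[
 \bl(z)=-\bx(z)D\Psi(z,0)-\int_0^\infty\mathbf b(z,x)\Psi(z,x)\,dx.
\]
The integral is analytic in all of $\mathcal A$, because $\hT_0(a)$ and $\hT_1(a)$ are finite. In a disc of radius slightly larger than $\tilde z$, the only singularity of $\bx(z)=z\bx_1(I-zR(0))^{-1}$ is a simple pole at $\tilde z$. So $\bl(z)$ has at most this pole in such a disc. This proves the expansion, with $\bl_\infty\ge0$.

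Suppose that $\bl_\infty=0$. Then the series $\bl(z)$ converges at some $z\in(\tilde z,Z_1(a))$. At $\alpha=a$ we have $\sum_nz^nU_n\le\bl(z)(I-G/z)^{-1}<\infty$, and \eqref{tn} gives $\sum_nz^n\hT_n(a)<\infty$. But $a\hT_n(a)\ge\bx_n$, which contradicts \eqref{xi}.
\end{proof}

At a point $a\in(0,\alpha_1]$ we use the local variable
\[
 w=a-\alpha\ \text{ if }a<\alpha_1,\qquad w=\sqrt{\alpha_1-\alpha}\ \text{ if }a=\alpha_1.
\]

\begin{theorem}\label{sing}
Let $(F,a,m)$ be $(\hat T_j,\alpha^*,m^*)$ or $(\hat T,\alpha^\sharp,m^\sharp)$. Then $F$ is meromorphic in $w$ at $w=0$, and there is $\nu>0$ such that
\[
 F=\nu w^{-m}(1+O(w))\ \text{ if }m\ge1,\qquad F=F(a)-\nu w+O(w^2)\ \text{ if }m=0.
\]
The constants $\nu_j$ of the functions $\hat T_j$ satisfy $(\nu_j)_j\,(Q+\alpha^*\diag(r_i))=0$.
\end{theorem}

\begin{proof}
The matrices $N,G,R,B$ are analytic at $w=0$. By Lemma~\ref{zeros}, if $a=a_i$, then $-f_i$ has a simple zero in $w$ with positive derivative. We examine the three factors that can be singular.

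(a) If $a<a_1$, then $(-B)^{-1}$ is analytic, with a strictly positive value. If $a=a_1$, it has a simple pole with a strictly positive residue, by the Perron--Frobenius theorem.

(b) If $a<a_2$, then $U_n$ and $U$ are analytic, by \eqref{xi}. If $a=a_2$, Lemma~\ref{bd} shows that each is a positive multiple of $\bl_\infty(I-G/\tilde z)^{-1}$ plus an analytic function. As $\bl_\infty u>0$, each has a simple pole whose residue is a positive multiple of $g$.

(c) Let $a=\alpha^\sharp$. If $a<a_3$, then $(I-R)^{-1}\one$ is analytic, with a positive value. If $a=a_3$, it has a simple pole whose residue is a positive multiple of $h$.

Meromorphy now follows from Lemma~\ref{dec}. By \eqref{fund}, not all $\ell_j$ vanish. By (b) and \eqref{pos}, the vector $\bl_0+U_1NB_{10}$ has a nonzero nonnegative value if $a<a_2$, and a nonzero nonnegative residue if $a=a_2$. By (a) and \eqref{t0}, $\hT_0$ has a pole of order exactly $\#\{i\le2:a_i=a\}$, possibly zero, with a strictly positive leading coefficient. By \eqref{tn}, no $\hT_n$ has a pole of higher order. By \eqref{pos}, $(\hT_0B_{01}+U)N$ has the same order as $\hT_0$ and a strictly positive leading coefficient. Thus (c) and \eqref{tm} prove the assertion for $\hat T$ when $m^\sharp\ge1$. When $m^*\ge1$, the coefficients $\nu_j$ of $w^{-m^*}$ in $\hat T_j$ are nonnegative, and positive on level $0$.

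Suppose that $m=0$. Then $a=\alpha_1$ and $\alpha=\alpha_1-w^2$, so to first order in $w$ only $N$ varies, with derivative $-N_1\le0$. Every factor in the relevant formulas \eqref{t0}--\eqref{tm} has a nonnegative value and a nonpositive derivative at $w=0$. Hence $\nu_j=-\partial_w\hat T_j\ge0$, and by \eqref{pos},
\[
 -\partial_w\hT_0\ge\hT_0B_{01}N_1B_{10}(-B)^{-1}>0.
\]
If $m^\sharp=0$, it follows also that $-\partial_w\hat T\ge-\partial_w\hT_0\one>0$.

Finally, compare in \eqref{last} the coefficients of $w^{-m^*}$, or of $w$ if $m^*=0$. This gives $(q_j-\alpha^*r_j)\nu_j=\sum_{i\ne j}\nu_iq_{ij}$. By irreducibility, positivity spreads from level $0$ to every state.
\end{proof}

\section{Exact tail asymptotics for $T_j(x)$ and $T(x)$}\label{s5}

For either pair $(a,m)$ in \eqref{rates}, define a decay function $\varphi_{a,m}$ and an error $\varepsilon_{a,m}$ by the following table. Here $\delta>0$ is a sufficiently small constant.
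\[
\begin{array}{llll}
 &\text{condition}&\varphi_{a,m}(x)&\varepsilon_{a,m}(x)\\ \hline
 \text{Case (i)}&m=1,\ a<\alpha_1&e^{-ax}&e^{-\delta x}\\
 \text{Case (ii)}&m=1,\ a=\alpha_1&x^{-1/2}e^{-ax}&x^{-1}\\
 \text{Case (iii)}&m=0,\ a=\alpha_1&x^{-3/2}e^{-ax}&x^{-1}\\
 \text{Case (iv)}&m=2,\ a<\alpha_1&xe^{-ax}&x^{-1}\\
 \text{Case (v)}&m=2,\ a=\alpha_1&e^{-ax}&x^{-1/2}
\end{array}
\]
These cases are exhaustive.

\begin{theorem}\label{joint}
Assume (C1) and (C2), and let $(a,m)=(\alpha^*,m^*)$. For every $j\in\mathbb E$, the function $T_j$ is smooth on $(0,\infty)$, and there is $C_j>0$ such that, as $x\to\infty$,
\[
 T_j(x)=C_j\varphi_{a,m}(x)\big(1+O(\varepsilon_{a,m}(x))\big).
\]
The density $-T_j'$ satisfies the same formula with $aC_j$ in place of $C_j$. The row vector $(C_j)$ is a left null vector of $Q+\alpha^*\diag(r_i)$.
\end{theorem}

\begin{proof}
Lemma~\ref{cont} and Theorem~\ref{sing} verify the hypotheses of Lemma~\ref{inv}. The first singular term of $\hat T_j$ is $\nu_j(a-\alpha)^{-s}$, with $s=1,\frac12,2,1$ in Cases (i), (ii), (iv), (v), respectively. This gives $C_j=\nu_j/\Gamma(s)$. In Case (iii) it is $-\nu_j(a-\alpha)^{1/2}$, which gives $C_j=-\nu_j/\Gamma(-\frac12)=\nu_j/(2\sqrt\pi)$. Nonnegative integer powers of $a-\alpha$ contribute nothing, and the remaining terms give the stated errors.
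\end{proof}

\begin{theorem}\label{marginal}
Assume (C1) and (C2), and let $(a,m)=(\alpha^\sharp,m^\sharp)$. The function $T$ is smooth on $(0,\infty)$, and there is $C>0$ such that, as $x\to\infty$,
\[
 P\{X>x\}=C\varphi_{a,m}(x)\big(1+O(\varepsilon_{a,m}(x))\big).
\]
The density $-T'$ satisfies the same formula with $aC$ in place of $C$.
\end{theorem}

\begin{proof}
Apply the preceding proof to $\hat T$, which is also covered by Lemma~\ref{cont} and Theorem~\ref{sing}.
\end{proof}

\begin{corollary}\label{three}
Assume in addition that $D\ge0$ and $D\ne0$. Then the joint and marginal tails have the same decay function. Case (i), (ii) or (iii) holds according as $\beta(\alpha_1)$ is positive, zero or negative.
\end{corollary}

\begin{proof}
Here $\alpha_1<\infty$, and $\chi$ is strictly increasing in $\alpha$. Hence $\chi(\log\hat z,0)<0$, that is, $1<\hat z<\tilde z$. By Lemma~\ref{zeros}, $a_2=a_3=\infty$, and the sign of $\beta(\alpha_1)$ locates $a_1$.
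\end{proof}

\section{Special cases}\label{s6}

\subsection{Fluid queue driven by an $M/M/c$ queue}

Let $Z$ have birth rate $\lambda<c\mu$ and death rates $\mu_i=\min(i,c)\mu$. Let $r_0,\dots,r_{c-1}$ be arbitrary negative numbers, and let $r_i=r>0$ for $i\ge c$. The model of \cite{LLZ} has $r_i=i-c$ for $i<c$. We take $\mathbb E_0=\{0,\dots,c-1\}$ and a single phase. Then $\alpha_1=(\sqrt{c\mu}-\sqrt\lambda)^2/r$, $\hat z=\sqrt{c\mu/\lambda}$, and
\[
 Z_0(\alpha)=\frac{\lambda+c\mu-\alpha r-\sqrt{(\lambda+c\mu-\alpha r)^2-4\lambda c\mu}}{2\lambda}.
\]
We use this formula for all $\alpha\le\alpha_1$. At $\alpha_1$ it gives $Z_0=\hat z-\kappa w+O(w^2)$, where $\kappa=\sqrt{r\hat z/\lambda}$.

Define polynomials by $P_{-1}=0$, $P_0=1$ and
\begin{equation}\label{rec}
 \lambda P_{i+1}(\alpha)=(\lambda+\mu_i-\alpha r_i)P_i(\alpha)-\mu_iP_{i-1}(\alpha),
\end{equation}
and put $\Delta=P_c-Z_0P_{c-1}$. The polynomials $P_0,\dots,P_c$ do not involve $r$. By induction, for $i<c$ the ratio $P_{i+1}/P_i$ increases strictly from $1$ to $\infty$ on $[0,\infty)$. So there is a unique $\alpha^\dagger>0$ with $P_c(\alpha^\dagger)=\hat zP_{c-1}(\alpha^\dagger)$. Set
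\[
 r^\dagger=(\sqrt{c\mu}-\sqrt\lambda)^2/\alpha^\dagger.
\]
The next lemma removes the boundary probabilities. Its method, which fixes them through the zeros in the left half-line, goes back to \cite{AMS,DS}.

\begin{lemma}\label{prod}
Assume $\bar r<0$. Then $\Delta$ has exactly $c-1$ negative zeros $\zeta_1,\dots,\zeta_{c-1}$, and for $0<\alpha<\alpha^*$,
\begin{equation}\label{expl}
 \hat T_{c-1}(\alpha)=\frac{p(\alpha)}{\lambda\Delta(\alpha)},\qquad p(\alpha)=-\bar r\prod_{k=1}^{c-1}\Big(1-\frac\alpha{\zeta_k}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathbf P=(P_0,\dots,P_{c-1})^\top$. Since $c\mu N=G=Z_0$, \eqref{rec} gives
\begin{equation}\label{BP}
 B\mathbf P=-\lambda\Delta\,(0,\dots,0,1)^\top.
\end{equation}
Here $\bl_n=0$ for $n\ge1$, so $-\hT_0B=\bl_0$. Multiplication by $\mathbf P$ gives the first formula in \eqref{expl}, with $p=\sum_{i<c}\ell_iP_i$. This polynomial has degree at most $c-1$. Summing \eqref{ode} over $j$ shows that $\sum_jr_jT_j(x)$ is constant for $x\ge0$, so
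\begin{equation}\label{flux}
 \sum_jr_jT_j(x)=0,\qquad x\ge0.
\end{equation}
At $x=0$ this gives $p(0)=\sum_i\ell_i=-\bar r>0$. The identity $\lambda\Delta(\alpha)E[e^{\alpha X};Z=c-1]=\alpha p(\alpha)$ extends analytically to $\alpha<0$. Hence every negative zero of $\Delta$ is a zero of $p$.

It remains to find $c-1$ such zeros when $c\ge2$. By \eqref{rec}, $P_0,\dots,P_c$ are orthogonal polynomials with positive leading coefficients. Their zeros are real, simple and interlacing, and are negative because $P_i\ge1$ on $[0,\infty)$. Let $y_1>\dots>y_{c-1}$ be the zeros of $P_{c-1}$. Then $\Delta(y_k)=P_c(y_k)$ has sign $(-1)^k$. Since $0<Z_0<1$ for $\alpha<0$, $\Delta$ has sign $(-1)^c$ near $-\infty$. This gives $c-1$ distinct negative zeros.
\end{proof}

\begin{theorem}\label{mmc}
Let $c\ge1$. The stability condition $\bar r<0$ holds for all $r\le r^\dagger$ and for some $r>r^\dagger$. Whenever it holds, we have the following as $x\to\infty$.

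Case (i) If $r>r^\dagger$, then $\alpha^*$ is the unique zero of $\Delta$ in $(0,\alpha_1)$, this zero is simple, and
\[
 T_{c-1}(x)\sim\frac{p(\alpha^*)}{\lambda|\Delta'(\alpha^*)|}\,e^{-\alpha^*x}.
\]

Case (ii) If $r=r^\dagger$, then $\alpha^*=\alpha_1$ and
\[
 T_{c-1}(x)\sim\frac{p(\alpha_1)}{\sqrt\pi\,\lambda\kappa P_{c-1}(\alpha_1)}\,x^{-1/2}e^{-\alpha_1x}.
\]

Case (iii) If $r<r^\dagger$, then $\alpha^*=\alpha_1$ and
\[
 T_{c-1}(x)\sim\frac{\kappa\,p(\alpha_1)P_{c-1}(\alpha_1)}{2\sqrt\pi\,\lambda\Delta(\alpha_1)^2}\,x^{-3/2}e^{-\alpha_1x}.
\]

In all three cases, for every $i\ge0$,
\[
 \frac{T_i(x)}{T_{c-1}(x)}\to\vartheta_i:=\frac{\xi_iP_i(\alpha^*)}{\xi_{c-1}P_{c-1}(\alpha^*)},\qquad
 \frac{T(x)}{T_{c-1}(x)}\to\sum_{j=0}^{c-1}\Big(1-\frac{r_j}r\Big)\vartheta_j.
\]
\end{theorem}

\begin{proof}
Multiply \eqref{BP} by the left Perron vector of $B$. This shows that on $[0,\alpha_1]$, $\Delta$ is $-\beta$ times a positive continuous function. Thus $\beta(\alpha_1)$ has the sign of $\hat z-P_c(\alpha_1)/P_{c-1}(\alpha_1)$. This is the sign of $\alpha^\dagger-\alpha_1$, and hence of $r-r^\dagger$.

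The convexity of $\beta$, its expansion at $\alpha_1$ and formula \eqref{drift} were proved without using $\bar r<0$. At $r=r^\dagger$ we have $\beta(\alpha_1)=0$, so $\beta<0$ just below $\alpha_1$. Since $\beta(0)=0$, convexity gives $\beta'(0)<0$, that is, $\bar r<0$. As $\bar r$ is continuous and increasing in $r$, the first assertion follows.

Corollary~\ref{three} identifies the three cases, and Lemma~\ref{zeros} gives uniqueness and simplicity in Case (i). The constants follow from \eqref{expl} and Lemma~\ref{inv}, using at $\alpha_1$ the expansion
\[
 \Delta=\Delta(\alpha_1)+\kappa P_{c-1}(\alpha_1)w+O(w^2).
\]
By Theorem~\ref{joint} and reversibility, $C_i/\xi_i$ satisfies \eqref{rec} at $\alpha^*$, so it is proportional to $P_i(\alpha^*)$. Finally, \eqref{flux} gives $T=\sum_{j<c}(1-r_j/r)T_j$ on $[0,\infty)$.
\end{proof}

We now compare with \cite{LLZ}, using its notation $A_i(\alpha)$, $\hat H_1$ and $\phi_{c-1}$. The recursion for $A_i(\alpha)$ in Theorem 2.1 there is printed with $\alpha$ where the model gives $|r_i|\alpha$. As printed, it describes the rates $r_i=-1$ for $i<c$. The next result covers both readings.

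\begin{corollary}\label{conj}
For every $c\ge1$ and all stable parameters, Assumption 4.1 of \cite{LLZ} holds, and the multiplicity $k$ in Case (i) of its Theorems 5.1 and 5.2 equals $1$.
\end{corollary}

\begin{proof}
The assumption concerns the zeros of $\hat H_1(\alpha,Z_0(\alpha))$ in $(0,\alpha_1]$, where
\[
 \hat H_1(\alpha,z)=\big(\lambda A_{c-2}(\alpha)+\mu-\alpha r-\alpha\big)z^c-c\mu z^{c-1}.
\]
It asks that there be at most one, of finite multiplicity, and that the numerator $-\hat H_1\phi_{c-1}$ not vanish there. By \eqref{rec}, $A_i(\alpha)=(i+1)\mu P_i/(\lambda P_{i+1})$. Using $r_{c-1}=-1$ and $K(Z_0,\alpha)=0$, we obtain
\[
 \hat H_1(\alpha,Z_0(\alpha))=-\lambda Z_0^c\Delta/P_{c-1}.
\]
So there is at most one zero, and it is simple in the local variable $w$. Since $\phi_{c-1}=\alpha\hat T_{c-1}-P\{X=0,Z=c-1\}$, \eqref{expl} shows that the numerator at this zero equals $\alpha Z_0^cp/P_{c-1}>0$.
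\end{proof}

\begin{remark}
Theorem~\ref{mmc} differs from \cite{LLZ} on two further points.

(i) Case (iii) occurs for every $c$, including $c=1$. For $c=1$ and $r_0=-1$ we have $r^\dagger=\sqrt{\mu/\lambda}-1$. When $r<r^\dagger$, the root $\mu/(r+1)-\lambda$ used in Section 6.1 of \cite{LLZ} belongs to the branch $Z_1$, and is not a pole. The loss of a discrete spectral point in this model was already observed in \cite{VN}.

(ii) Solving \eqref{rec} gives $\vartheta_{c-1+n}=Z_1(\alpha^*)^{-n}$ in Cases (i) and (ii), and
\[
 \vartheta_{c-1+n}=\Big(1+\frac{n\Delta(\alpha_1)}{\hat zP_{c-1}(\alpha_1)}\Big)\hat z^{-n}
\]
in Case (iii), for $n\ge0$. These replace the geometric factor with ratio $1/Z_0(\alpha^*)$ in Theorem 5.1 of \cite{LLZ}.
\end{remark}

\subsection{Fluid queue driven by a queue in an on--off environment}\label{s62}

An environment switches from on to off at rate $2$, and back at rate $1$. Customers arrive at rate $1$ while it is on, and are served at rate $1$ while it is off. Thus $B_{01}=A_1=\diag(1,0)$, $B_{10}=A_{-1}=\diag(0,1)$, and
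\[
 A_0=\begin{pmatrix}-3&2\\1&-2\end{pmatrix},\qquad B_0=\begin{pmatrix}-3&2\\1&-1\end{pmatrix}.
\]
Take $D=\diag(1,-1)$ and $D_0=\diag(b,-1)$ with $1\le b\le\frac32$. Condition (C1) holds, since the level has mean drift $-\frac13$. Condition (C2) holds, since $\bar r\le(b-2)/3$.

\begin{theorem}
If $b=\frac32$, then $T(x)\sim Cxe^{-x}$, while $T_j(x)\sim C_je^{-x}$ for every $j$. If $1\le b<\frac32$, then $T(x)\sim Ce^{-x}$, while every $T_j$ has decay rate $\alpha^*>1$.
\end{theorem}

\begin{proof}
We have $\det K(z,1)=5-3z-2/z$, and the trace of $K(z,1)$ is negative at both zeros. So $Z_0(1)=\frac23$ and $Z_1(1)=1$. Hence $a_3=1<\alpha_1$ and $a_2=\infty$. The first column of $G=NA_{-1}$ is zero, and $G(1)u=\frac23u$ with $u=(\frac32,1)^\top$. Therefore
\[
 G(1)=\begin{pmatrix}0&1\\0&\frac23\end{pmatrix},\qquad B(1)=B_0+D_0+A_1G(1)=\begin{pmatrix}b-3&3\\1&-2\end{pmatrix}.
\]
The last matrix has negative trace and determinant $3-2b$. Thus $a_1=1$ if $b=\frac32$, and $a_1>1$ if $b<\frac32$. Now apply Theorems~\ref{joint} and~\ref{marginal}.
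\end{proof}

\section{Concluding remarks}\label{s7}

Under (C1) and (C2), the tail of a QBD-driven fluid queue is decided by one branch point and the zeros of three convex functions. Convexity makes each zero unique and simple, and the positivity of the path series prevents cancellation. The prefactor $x$ appears exactly when two of the relevant zeros coincide below the branch point. This requires rates of both signs in the homogeneous part.

For a general QBD process, the decay rate and the type are determined by finite matrices, but our constants still involve the boundary probabilities. We have eliminated these only for the $M/M/c$ queue. We have not treated a reducible free process or infinitely many phases.

\appendix
\section{An inversion lemma}\label{app}

The following is the classical Hankel contour argument, in the form we need.

\begin{lemma}\label{inv}
Let $V$ be bounded and nonincreasing on $\mathbb R$, and let $F(\alpha)=\int_{\mathbb R}e^{\alpha x}V(x)dx$ converge absolutely for $0<\Re\alpha<a$. Suppose that $F$ has an extension as in Lemma~\ref{cont}. Suppose also that just to the left of $a$ it is given by a convergent series $\sum_{n\ge-m}c_n(a-\alpha)^{\rho n}$, where $\rho\in\{1,\frac12\}$. Then $V$ is smooth on $(0,\infty)$ and has the asymptotic expansion
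\[
 V(x)\sim e^{-ax}\sum_{n\ge-m}\frac{c_n}{\Gamma(-\rho n)}\,x^{-\rho n-1},\qquad x\to\infty,
\]
which may be differentiated term by term. If $\rho=1$, the sum is finite, and the remainder and its derivative are $O(e^{-(a+\delta)x})$ for some $\delta>0$.
\end{lemma}

\begin{proof}
The series continues $F$ to a small disc about $a$, slit along $[a,\infty)$. Outside $\mathbb D$, this continuation agrees with the given one by the identity theorem. Choose $\delta>0$ so that $\mathbb D\cap\{\Re\alpha\le a+\delta\}$ lies inside the small disc. Then $F$ is analytic on $\{0<\Re\alpha\le a+\delta\}\setminus[a,a+\delta]$.

For $x>0$, the inversion formula gives the mean of $V(x-)$ and $V(x+)$ as the principal value of $\frac1{2\pi i}\int e^{-\alpha x}F(\alpha)d\alpha$ along $\Re\alpha=a/2$. Since $F=O(1/|\alpha|)$, Jordan's lemma lets us close the contour to the right, around $\mathbb D$. We deform it into a loop around $[a,a+\delta]$, together with a bounded curve in $\{\Re\alpha\ge a+\delta\}$.

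The resulting integral is smooth in $x$. Hence so is the monotone function $V$, and we may differentiate under the integral sign. The bounded curve contributes $O(e^{-(a+\delta)x})$. If $\rho=1$, the loop contributes a residue. If $\rho=\frac12$, Watson's lemma for loop integrals \cite[Chapter 4]{Ol} permits term-by-term integration in the asymptotic sense. In both cases, Hankel's formula turns $(a-\alpha)^{-s}$ into $e^{-ax}x^{s-1}/\Gamma(s)$.
\end{proof}

\end{document}
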